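\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Preference-Based Multi-Objective Optimization\\ without a Reward Model in Logarithmically Many Duels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interactive multi-objective optimization asks a decision-maker (DM) to compare trade-off solutions in pairs. When the answers are stochastic and no reward model explains them, they can be cyclic, and dueling bandit algorithms need a number of comparisons that grows with the population size $N$. We show that convexity of preferences reduces this dependence to $\log N$. The DM may follow a different convex preference in each consultation session, drawn from an arbitrary unknown distribution. For any $N$ solutions on a $d$-dimensional front, we find a lottery that no member of the population beats with probability above $1/2+\eps$, using $\tilde{\mathcal O}_d(\eps^{-d-4})\log N$ duels and a certified stopping rule. We also prove that $\Omega_d(\eps^{-d+3}\log N)$ duels are necessary, so the complexity of the problem is $\eps^{-d\pm\mathcal O(1)}\log N$. A clustering-based variant retains the logarithmic dependence with sessions of only $\poly(d)\log(1/\eps)$ duels, and it assumes nothing about how the clusters relate to the DM's preferences. Finally, the cost returns to $\Omega(N)$, already for three objectives, if each session contains a single duel or if the optimizer cannot generate new solutions.
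\end{abstract}

\section{Introduction}

A multi-objective optimization (MO) problem has a whole Pareto front (PF) of efficient solutions, and a decision-maker (DM) must choose among them. Preference-based evolutionary MO (PBEMO) interleaves this choice with the search. An \texttt{optimization} module generates solutions, a \texttt{consultation} module asks the DM to compare some of them, and a \texttt{preference elicitation} module uses the answers to redirect the search. The scarce resource in this loop is the DM's effort.

Huang, Wang and Li~\cite{HWL} argued that the loop should use stochastic pairwise comparisons, or \emph{duels}, directly, since selecting a reward model can be as hard as the original problem. Their obstacle was the size $N$ of the population. A front of dimension $d$ sampled at resolution $\rho$ has about $\rho^{-d}$ solutions, and a model-free dueling bandit algorithm has to try all of them. Their method, \texttt{D-PBEMO}, therefore treats clusters of solutions as arms. Two questions remained open.
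\begin{itemize}
\item The guarantee for \texttt{consultation} concerns the best cluster, and it assumes that all members of that cluster beat the solutions outside it. Without this assumption, an excellent solution can hide in a poor cluster. Can one compete with \emph{every individual solution} using far fewer than $N$ duels?
\item Consultation changes the population, and the population changes what is asked next. Does such a loop converge as a whole, and when is it safe to stop?
\end{itemize}

In this paper, we answer both questions for a new instance of the loop, under the classical assumption that the DM likes compromises. In each session she follows some convex preference, and we assume nothing about the distribution of these preferences. Her winning probabilities need not be transitive or continuous, and they need not have a Condorcet winner. The goal is therefore a von Neumann winner, which is a lottery that no solution beats more than half of the time. Our results are as follows, and Table~\ref{tab} summarizes them.
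\begin{itemize}
\item The loop reaches an $\eps$-approximate von Neumann winner, and certifies it, after $\tilde{\mathcal O}_d(\eps^{-d-4})\log N$ duels (Theorem~\ref{thm:main}). To our knowledge, the best previous bound in this setting was the general bound $\tilde{\mathcal O}(N/\eps^2)$ of~\cite{Dudik}.
\item Clustering works with no assumption on the clusters, provided that each cluster is represented by a point that the DM herself selects in its convex hull. The number of clusters and the length of a session are both independent of $N$ (Theorem~\ref{thm:consult}).
\item Every algorithm needs $\Omega_d(\eps^{-d+3}\log N)$ duels (Theorem~\ref{thm:lower}). In particular, no bound polynomial in $d$, $1/\eps$ and $\log N$ is possible.
\item The logarithmic rate needs both features that separate PBEMO from ordinary dueling bandits: several duels per session, and newly generated solutions (Theorem~\ref{thm:two}).
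\end{itemize}

\begin{table}[h]
\centering
\caption{Duels needed for an $\eps$-winner under random convex preferences, for fixed $d\ge4$, small $\eps$ and large $N$. In the last row, $\tilde{\mathcal O}$ hides only a factor $\log(1/\eps)$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Interaction & Lower bound & Upper bound\\
\midrule
One duel per session & $\Omega(N)$ & $\tilde{\mathcal O}(N/\eps^2)$~\cite{Dudik}\\
Only population members are shown & $\Omega(N)$ & $\tilde{\mathcal O}(N/\eps^2)$~\cite{Dudik}\\
Sessions with generated solutions & $\Omega(\eps^{-d+3}\log N)$ & $\tilde{\mathcal O}(\eps^{-d-4})\log N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Multi-Objective Optimization Problem}

We minimize $\mathbf F=(f_1,\dots,f_m)$ over a feasible set $\Omega$. Trade-offs are indexed by a convex set $\cW\subset\R^d$ of reference vectors, and the \texttt{optimization} module turns any reference vector into a solution. We identify the two. The \emph{population} is an arbitrary set $\cS\subset\cW$ of $N$ points. It may be far larger than the set of solutions ever shown to the DM.

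\begin{definition}
A \emph{convex preference} is a complete and transitive relation $\succsim$ on $\cW$ such that, for all $x,y\in\cW$ and $0<\lambda<1$,
\begin{equation}\label{eq:convex}
y\succsim x\ \Rightarrow\ \lambda y+(1-\lambda)x\succsim x,
\qquad
y\succ x\ \Rightarrow\ \lambda y+(1-\lambda)x\succ x .
\end{equation}
Here $y\succ x$ means that $y$ is strictly preferred to $x$.
\end{definition}

The \emph{upper sets} $\{z:z\succsim x\}$ and $\{z:z\succ x\}$ of such a preference are convex. Every convex loss function defines a convex preference, but we require neither a loss function nor continuity.

\begin{remark}
\textit{Suppose that $\Omega$ is compact and convex and the $f_i$ are continuous and convex. For $x\in\R^m$ orthogonal to $\mathbf 1$, put $h(x)=\min_{u\in\Omega}\max_i(f_i(u)-x_i)$. The map $x\mapsto x+h(x)\mathbf 1$ covers the PF and is convex in each coordinate. A monotone convex preference over objective vectors, such as a weighted sum or a Tchebycheff criterion, therefore induces a convex preference with $d=m-1$. For a non-convex problem, one can take $d=m$ and let $\cW$ consist of the expected objective vectors of randomized solutions.}
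\end{remark}

\subsection{Preference Learning as Dueling Bandits}

In a duel, the DM reports whether one point of $\cW$ is better than, worse than, or equivalent to another. Duels are grouped into sessions and may be chosen adaptively.

\begin{assumption}\label{ass}
At the start of each session, a convex preference is drawn independently from an unknown distribution $\mu$. All duels of that session are answered according to it.
\end{assumption}

This describes one DM whose priorities fluctuate, or a group from which one member attends each session. Define the result of a duel and the winning probability by
\[
s(y,x)=\tfrac12\I(y\succ x)+\tfrac12\I(y\succsim x),\qquad p(y,x)=\E_\mu\, s(y,x).
\]
A \emph{lottery} $q$ is a finitely supported distribution on $\cW$, and $p(y,q)=\E_{x\sim q}\,p(y,x)$. For $d\ge2$, the relation $p>1/2$ typically has cycles and no maximal element~\cite{McKelvey}. We therefore use the following solution concept.

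\begin{definition}[\cite{Fishburn,Dudik}]
A lottery $q$ is an \emph{$\eps$-winner}, or $\eps$-approximate von Neumann winner, if $p(y,q)\le1/2+\eps$ for every $y\in\cS$.
\end{definition}

An $\eps$-winner locates the solutions of interest whenever they are well defined. Suppose that some $y\in\cS$ satisfies $p(y,x)\ge1/2$ for all $x\in\cW$, and $p(y,x)\ge1/2+\Delta$ outside a region. Then every $\eps$-winner puts mass at least $1-\eps/\Delta$ on that region.

\section{Proposed Method}

Fix $0<\eps\le1/2$ and put
\[
\gamma=\eps/9,\qquad \delta=\gamma^{d+1}/(d+1).
\]
The method maintains a distribution $\pi$ on $\cS$ that gives more weight to promising solutions. The \texttt{consultation} module turns $\pi$ into a lottery $q$ and gives every solution an optimistic score against $q$. The \texttt{preference elicitation} module reweights $\pi$ by these scores. All points shown to the DM lie in $\conv\cS$.

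\subsection{Consultation Module}

Almost no member of $\cS$ will be shown to the DM, so we need to bound the quality of solutions that she has not seen. We use two tools. For a finite measure $\nu$ with finite support in $\cW$, the \emph{depth} of a point $x$ is the minimum of $\nu(H)$ over closed halfspaces $H\ni x$. The first tool shows that a few duels near a deep point certify many solutions at once.

\begin{lemma}[Cut]\label{lem:cut}
Let $x$ have depth at least $\theta>0$ with respect to $\nu$. A deterministic procedure, using $\mathcal O(d^4\log 2d)$ duels of one session, finds a set $E$ with $\nu(E)\ge\theta/(8d^2)$ such that $x\succsim y$ for all $y\in E$. It only compares points in the convex hull of the support of $\nu$.
\end{lemma}

Members of the population need not be deep, for example when they are in convex position. The second tool replaces $\pi$ by a lottery over compromises that is deep inside \emph{every} subset of the population simultaneously. For a distribution $\pi$ on a finite multiset $X\subset\R^d$ and for $A\subset X$, let
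\[
D(A)=\{x:\ \pi(A\cap H)\ge\delta\text{ for every closed halfspace }H\ni x\}.
\]

\begin{lemma}[Compromise lottery]\label{lem:lottery}
There is a lottery $q$ on $\conv X$ such that $q(D(A))\ge\pi(A)-\gamma$ for every $A\subset X$.
\end{lemma}

The proofs are in Appendices~\ref{app:cut} and~\ref{app:lottery}. Given $\pi$ with full support on $\cS$, a \emph{clustering session} consists of three steps.

\paragraph{Step 1: Partition the weighted population.}
Form a multiset $X$ with $n_y=\lceil N\pi(y)/\gamma\rceil$ copies of each $y\in\cS$. Let $\bar\pi$ be the uniform distribution on $X$, and let $q$ be its compromise lottery. A hyperplane \emph{splits} a cluster if the cluster has members strictly on both sides. Partition $X$ into clusters $\tilde\cS^1,\dots,\tilde\cS^K$ so that the clusters split by any one hyperplane have total $\bar\pi$-mass less than $\delta$. By the simplicial partition theorem~\cite{Matousek}, this is possible with $K\le K_0=\mathcal O_d(\delta^{-d})$.

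\paragraph{Step 2: Let the DM select the champion of one cluster.}
Choose $j\in\{1,\dots,K\}$ uniformly at random. While more than a $\gamma$ fraction of $\tilde\cS^j$ remains, take a centerpoint of the remaining members, apply Lemma~\ref{lem:cut} to them at that point, and remove those that it certifies. The \emph{champion} $z_j$ is the DM's favorite among the centerpoints used.

\paragraph{Step 3: Output the scores.}
Draw $x_0\sim q$ and duel it with $z_j$. Give the mark $s(z_j,x_0)$ to each removed member of $\tilde\cS^j$, the mark $1$ to each remaining member, and the mark $0$ to all members of other clusters. The score $r(y)$ is $K$ times the average mark of the copies of $y$.

\medskip
If long sessions are acceptable, the following \emph{sweep session} needs fewer duels in total. Let $q$ be the compromise lottery of $\pi$ itself.
\begin{enumerate}
\item Draw $n_{\mathrm s}=\lceil 8d^2/(\delta\gamma)\rceil$ independent points from $q$. Sort them from worst to best by duels, ordering ties uniformly at random.
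\item Start with $A=\cS$ and visit the points in this order. At a point $x$, while $x\in D(A)$, apply Lemma~\ref{lem:cut} to the restriction of $\pi$ to $A$. Remove each certified solution $y$ from $A$ and set $\hat y=x$.
\item Draw $x_0\sim q$ and duel it with the sampled points. Set $r(y)=s(\hat y,x_0)$ if $y$ was removed, and $r(y)=1$ otherwise.
\end{enumerate}

\noindent\textbf{Theoretical Analysis.} In expectation, neither type of session underrates any solution. The average score nevertheless stays close to $1/2$.

\begin{theorem}\label{thm:consult}
In both types of session, $q$ depends only on $\pi$ and the scores lie in $[0,B]$. For every convex preference,
\begin{equation}\label{eq:valid}
\E\, r(y)\ge\E_{x\sim q}\,s(y,x)\quad\text{for all }y\in\cS,
\qquad
\E\sum_{y\in\cS}\pi(y)r(y)\le\frac12+3\gamma .
\end{equation}
A clustering session has $B=K_0$ and uses $\mathcal O(d^7\log(2d)\log(1/\eps))$ duels. A sweep session has $B=1$ and uses at most $\poly(d)\,\gamma^{-d-2}\log(1/\eps)$ duels.
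\end{theorem}

The proof is in Appendix~\ref{app:consult}.

\begin{remark}
\textit{Members of one cluster may be ranked very differently, so the champions may be much better than a typical draw from $\pi$. However, the champions in any upper set surround the deep points of their clusters, and convexity makes those points good too. The lottery $q$ thus keeps up with the champions, although it is chosen before the DM is consulted. This fact replaces the tight clustering assumption of~\cite{HWL}.}
\end{remark}

\subsection{Preference Elicitation Module}

Fix a failure probability $\beta\in(0,1)$ and one type of session. Put $\alpha=3\gamma$, $\eta=\alpha/B$ and $\ell=\ln(2N/\beta)$. The module is specified by the answers to three questions.

\medskip\noindent\textbf{How are the scores used?} Start with weights $w_1(y)=1$. Session $\tau$ is run with $\pi_\tau\propto w_\tau$ and returns $q_\tau$ and $r_\tau$. Then set $w_{\tau+1}(y)=w_\tau(y)(1+\eta\, r_\tau(y))$.

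\medskip\noindent\textbf{What is recommended to the DM?} After $\tau$ sessions, the recommendation is the mixture $\bar q_\tau=(q_1+\dots+q_\tau)/\tau$.

\medskip\noindent\textbf{When does the interaction end?} Compute the certificate
\[
G_\tau=\frac{1+\alpha}{\eta\tau}\Big(\ell+\ln\max_{y\in\cS}w_{\tau+1}(y)\Big).
\]
Stop as soon as $G_\tau\le1/2+\eps$, and at the latest after $\tau_{\max}=\lceil2B\ell/\alpha^2\rceil$ sessions.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following holds with probability at least $1-\beta$: we have $\max_{y\in\cS}p(y,\bar q_\tau)\le G_\tau$ after every session, and $G_\tau\le1/2+\eps$ at termination. In particular, the output is an $\eps$-winner. The cost is as follows.
\begin{itemize}
\item With sweep sessions, the total number of duels is at most
\[
\poly(d)\,(9/\eps)^{d+4}\log(1/\eps)\,\log(N/\beta).
\]
\item With clustering sessions, there are $\mathcal O_d\big(\eps^{-d(d+1)-2}\log(N/\beta)\big)$ sessions, each with at most $\poly(d)\log(1/\eps)$ duels.
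\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
\textit{The bounds involve no preference gap, Lipschitz constant or separation between solutions. For a grid of resolution $\rho$, they are linear in $\log(1/\rho)$. If each answer is also wrong independently with probability at most $1/3$, repeating every duel restores the guarantee. The extra factor is logarithmic in the number of duels divided by $\beta$.}
\end{remark}

\section{Lower Bounds}

All preferences in this section come from continuous convex losses. All instances are MO problems with $m=d+1$: take $\Omega=\cW$ and $\mathbf F(x)=(x,-\sum_ix_i)$, so that every point is Pareto-optimal. Algorithms may be randomized and may output any lottery on $\cW$. The cost of an algorithm is its worst-case number of duels.

\subsection{Dependence on the Number of Objectives}

The factors $\eps^{-d}$ and $\log N$ in Theorem~\ref{thm:main} are both needed, and they must be multiplied.

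\begin{theorem}\label{thm:lower}
Let $d\ge4$, $\eps\le1/(2048d)$ and $N\ge\eps^{-2d}$. There is a population of size $N$ in $\R^d$ with the following property. Every algorithm that finds an $\eps$-winner with probability at least $1/2$ for all $\mu$ needs at least
\[
\frac{1}{40d}\Big(\frac{1}{32d\eps}\Big)^{d-3}\ln N
\]
duels, whatever the length of its sessions.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses $\mathcal O(1/\eps)$ preferences to reward about $\eps^{-d+3}$ grid points in convex position. Each grid point carries its own one-dimensional search problem, and only one of these problems has a prize.

\subsection{Necessity of Sessions and of the \texttt{Optimization} Module}

Ordinary dueling bandits treat every duel as an independent trial between two given arms. Each of these two restrictions alone destroys the logarithmic rate.

\begin{theorem}\label{thm:two}
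Let $\cS$ be the vertex set of a regular $N$-gon, $\cW=\conv\cS$ and $\eps<1/4$. An algorithm that finds an $\eps$-winner with probability at least $1/2$ for all $\mu$ needs at least $(N-2)/4$ duels if either
\begin{enumerate}
\item[(a)] each session contains one duel, or
\item[(b)] only members of $\cS$ are compared.
\end{enumerate}
This holds even when one member of $\cS$ is the DM's unique favorite in every session.
\end{theorem}

The proof is in Appendix~\ref{app:two}. Part (a) shows that an efficient model-free method must use the consistency of the DM within a session. Independent samples of the winning probabilities are not enough.

\section{Limitations}

\begin{itemize}
\item The exponent of $1/\eps$ is determined only between $d-3$ and $d+4$. With short sessions, our exponent is quadratic in $d$, and we do not know whether this loss is necessary.
\item We count duels only. The \texttt{optimization} module is treated as exact, the compromise lottery comes from a finite but large linear program, and the constants are not practical. The results concern the loop defined here and do not establish convergence of \texttt{D-PBEMO} itself.
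\item Lemma~\ref{lem:cut} compares nearby solutions. A DM who cannot perceive small differences is outside the model.
\end{itemize}

\section{Conclusion}

For a DM with random convex preferences, competing with every member of a population of size $N$ takes $\eps^{-d\pm\mathcal O(1)}\log N$ duels. The size of the population is therefore not the real obstacle to working without a reward model. The unavoidable cost lies in the number of objectives. It would be interesting to find the shortest sessions that allow a logarithmic dependence on $N$. One duel is too few, $\poly(d)\log(1/\eps)$ duels are enough, and the case of two duels is open.

\begin{thebibliography}{99}\small
\bibitem{AK} N.~Alon and D.~J. Kleitman. Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem. \emph{Adv. Math.}, 96, 1992.
\bibitem{BN} B.~Bukh and G.~Nivasch. One-sided epsilon-approximants. In \emph{A Journey Through Discrete Mathematics}. Springer, 2017.
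\bibitem{CRW} M.~Charikar, P.~Ramakrishnan, and K.~Wang. Approximately dominating sets in elections. arXiv:2504.20372, 2025.
\bibitem{CGT} D.~Choo, P.~W. Goldberg, and N.~Teh. Learning unanimously acceptable lotteries via queries. arXiv:2604.17505, 2026.
\bibitem{DKT} I.~Diakonikolas, D.~M. Kane, and C.~Tzamos. Forster decomposition and learning halfspaces with noise. In \emph{NeurIPS}, 2021.
\bibitem{Dudik} M.~Dud\'ik, K.~Hofmann, R.~E. Schapire, A.~Slivkins, and M.~Zoghi. Contextual dueling bandits. In \emph{COLT}, 2015.
\bibitem{Fishburn} P.~C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Rev. Econ. Stud.}, 51, 1984.
\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 65, 2002.
\bibitem{FS} Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econ. Behav.}, 29, 1999.
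\bibitem{HJR} S.~Har-Peled, M.~Jones, and S.~Rahul. Active learning a convex body in low dimensions. arXiv:1903.03693, 2019.
\bibitem{HWL} T.~Huang, S.~Wang, and K.~Li. Direct preference-based evolutionary multi-objective optimization with dueling bandits. In \emph{NeurIPS}, 2024. arXiv:2311.14003.
\bibitem{Kalai} G.~Kalai. Intersection patterns of convex sets. \emph{Israel J. Math.}, 48, 1984.
\bibitem{KWZ} P.~Korhonen, J.~Wallenius, and S.~Zionts. Solving the discrete multiple criteria problem using convex cones. \emph{Management Sci.}, 30, 1984.
\bibitem{Matousek} J.~Matou\v sek. Efficient partition trees. \emph{Discrete Comput. Geom.}, 8, 1992.
\bibitem{McKelvey} R.~D. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. \emph{J. Econ. Theory}, 12, 1976.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
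\bibitem{Rado} R.~Rado. A theorem on general measure. \emph{J. London Math. Soc.}, 21, 1946.
\bibitem{RM} P.~Richt\'arik and A.~Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
\bibitem{SKM} A.~Saha, T.~Koren, and Y.~Mansour. Dueling convex optimization with general preferences. arXiv:2210.02562, 2022.
\bibitem{SX} K.~Scheinberg and Z.~Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.
\bibitem{SJAG} M.~Sharma, S.~Jain, V.~Aggarwal, and G.~Ghalme. Lipschitz dueling bandits over continuous action spaces. arXiv:2604.00523, 2026.
\bibitem{SEKP} D.~Springham, E.~Elkind, B.~de~Keijzer, and M.~Polukarov. Multiwinner voting with spatial preferences under incomplete information. arXiv:2607.01036, 2026.
\bibitem{YJ} Y.~Yue and T.~Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. In \emph{ICML}, 2009.
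\end{thebibliography}

\appendix

\section{Related Works}

\subsection{Convex preferences in optimization}

Korhonen, Wallenius and Zionts~\cite{KWZ} used convexity of a single utility to discard cones of unseen alternatives. Nemirovski and Yudin~\cite{NY} found such cones by a pyramid construction in derivative-free optimization. Recent comparison-based methods~\cite{SX,RM} also optimize a single order. Har-Peled, Jones and Rahul~\cite{HJR} classify a finite point set against one convex body by separation queries at centerpoints.

Lemma~\ref{lem:cut} uses the cone inference of~\cite{KWZ} and the pyramid of~\cite{NY}. It removes all dependence on the coordinates of the population by a change of inner product in the style of Forster~\cite{Forster}, applied on a dense subspace as in~\cite{DKT}.

\subsection{Bandit algorithms}

Continuous dueling bandits~\cite{YJ,SKM,SJAG} usually assume that winning probabilities are a function of differences of one utility, which excludes cycles. Dud\'ik et al.~\cite{Dudik} allow arbitrary preference matrices, at a cost linear in the number of arms. The idea of clustering a PBEMO population comes from~\cite{HWL}. Our elicitation step is the multiplicative weights method for games~\cite{FS}. The new ingredient is a session that satisfies~\eqref{eq:valid} at a cost independent of $N$.

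\subsection{Social choice and discrete geometry}

Von Neumann winners are the maximal lotteries of social choice~\cite{Fishburn}. Approximate ones with support $\mathcal O(\eps^{-2})$ always exist~\cite{CRW}, and our results concern the number of comparisons needed to find one. Query complexity has recently been studied for other goals, including proportional committees under spatial preferences~\cite{SEKP} and unanimously acceptable lotteries under linear utilities~\cite{CGT}.

Lemma~\ref{lem:lottery} is related to the one-sided approximants of Bukh and Nivasch~\cite{BN}, which give every convex set almost as much mass as a given measure does. Its proof combines duality with the fractional Helly theorem, a pattern due to Alon and Kleitman~\cite{AK}.

\section{Derivation and Theoretical Analysis}

We use three classical results.
\begin{itemize}
\item \emph{Centerpoint theorem}~\cite{Rado}. Every finitely supported measure $\nu$ on $\R^d$ has a point of depth at least $\nu(\R^d)/(d+1)$, called a centerpoint.
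\item \emph{Optimal fractional Helly theorem}~\cite{Kalai}. Suppose that, among $n\ge d+1$ convex sets in $\R^d$, at most a fraction $b$ of the subfamilies of size $d+1$ have empty intersection. Then some point lies in at least $(1-b^{1/(d+1)})n$ of the sets.
\item \emph{Simplicial partition theorem}~\cite{Matousek}. For $2\le k<n$, any $n$ points in $\R^d$ can be partitioned into classes of size between $k$ and $2k$ so that every hyperplane splits at most $c_d(n/k)^{1-1/d}$ classes. Here $c_d\ge1$ depends only on $d$. For $d=1$, take consecutive intervals.
\end{itemize}

\subsection{Cuts from duels}\label{app:cut}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Translate so that $x=0$. If $\nu(\{0\})\ge\theta/2$, return $E=\{0\}$. Otherwise delete this atom, after which the depth of $0$ is still at least $\theta/2$.

\emph{Packing circuits.} A \emph{circuit} is a minimal set $I$ with $0\in\conv I$. While the support of the remaining measure contains a circuit $I$, let $\omega_I$ be the smallest remaining mass in $I$, and subtract $\omega_I$ from every point of $I$. At the end, some closed halfspace containing $0$ has no remaining mass. Since $|I|\le d+1$,
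\begin{equation}\label{eq:pack}
\sum_I\omega_I\ge\frac{\theta}{2(d+1)},\qquad \sum_{I\ni y}\omega_I\le\nu(y).
\end{equation}
For each of these circuits, choose positive multiples $z_{I,y}$ of the points $y\in I$ with $\sum_yz_{I,y}=0$. Put $\Sigma_I=\sum_yz_{I,y}z_{I,y}^\top$.

For a nonzero subspace $V$, let $\omega(V)=\sum_{I\subset V}\omega_I$. Among the subspaces that maximize $\omega(V)/\dim V$, fix one of least dimension $k$, and call it $V$. Write $\bar\omega=\omega/\omega(V)$. Then
\begin{equation}\label{eq:dense}
\frac{\omega(V)}{k}\ge\frac{\theta}{2d(d+1)},\qquad
\bar\omega(U)<\frac{\dim U}{k}\quad\text{for }\{0\}\ne U\subsetneq V .
\end{equation}
From now on we work in $V$ and keep only the circuits in $V$. They span $V$, and each has $0$ in the relative interior of its convex hull. The convex hull of their union therefore contains a neighborhood of $0$ in $V$.

\emph{Choosing an inner product.} We claim that $\Phi(M)=\sum_I\bar\omega_I\ln\tr(M\Sigma_I)$ attains its minimum over positive definite operators $M$ on $V$ with determinant $1$. Take a minimizing sequence with eigenvalues $\lambda_1\le\dots\le\lambda_k$. Pass to a subsequence whose orthonormal eigenbases converge, and let $V_j$ be the span of the first $j$ limit vectors. There is $c>0$ such that, eventually, $\tr(M\Sigma_I)\ge c\lambda_j$ whenever $I\not\subset V_{j-1}$. Using $\sum_j\ln\lambda_j=0$, we obtain
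\[
\Phi(M)\ge\ln c+\ln\lambda_1+\sum_{j<k}\big(1-\bar\omega(V_j)\big)\ln\frac{\lambda_{j+1}}{\lambda_j}
=\ln c+\sum_{j<k}\Big(\frac jk-\bar\omega(V_j)\Big)\ln\frac{\lambda_{j+1}}{\lambda_j}.
\]
The last coefficients are positive by~\eqref{eq:dense}. Hence the eigenvalue ratios stay bounded, which proves the claim.

Choose coordinates in which the minimizer is the identity, and rescale each circuit so that $\tr\Sigma_I=1$. Stationarity gives $\sum_I\bar\omega_I\Sigma_I=\mathrm{Id}/k$.

Let $h\in V$ be any unit vector. Since $h^\top\Sigma_Ih\le1$, the circuits with $h^\top\Sigma_Ih\ge1/(2k)$ have total $\bar\omega$-weight at least $1/(2k)$. In such a circuit, the numbers $\langle h,z_{I,y}\rangle$ sum to zero, so their positive parts sum to at least $1/(2\sqrt{2k})$. Also $\sum_y\|z_{I,y}\|\le\sqrt{k+1}\le\sqrt{2k}$. The circuit thus contains a point of
\[
E_h=\{y\in V\cap\operatorname{supp}\nu:\ \langle h,y\rangle\ge\|y\|/(4k)\}.
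\]
By~\eqref{eq:pack} and~\eqref{eq:dense}, $\nu(E_h)\ge\omega(V)/(2k)\ge\theta/(8d^2)$. It remains to find $h$ such that $0\succsim y$ for all $y\in E_h$.

\emph{The duels.} Choose $\rho>0$ so small that the ball of radius $\rho$ in $V$ lies in the convex hull of the support, and that $\rho\le\|y\|/(16k)$ for all support points $y\in V$. Let $a$ be the DM's least preferred point among $\pm\rho e_1,\dots,\pm\rho e_k$. By convexity, every point of norm at most $\rho/\sqrt k$ is at least as good as $a$.

Put $\sigma=1/(8k^{3/2})$ and repeat the following. Let $h=a/\|a\|$, and let $u_1,\dots,u_{k-1}$ be an orthonormal basis of its orthogonal complement in $V$. Duel $a$ with the points
\[
b_i^\pm=(1-\sigma^2)a\pm\sigma\|a\|u_i .
\]
If one of them is strictly worse than $a$, it replaces $a$. Otherwise stop.

A replacement multiplies $\|a\|^2$ by $1-\sigma^2+\sigma^4\le1-\sigma^2/2$. After a replacement, $a$ is strictly worse than its initial value, so $\|a\|>\rho/\sqrt k$. There are therefore at most $2\sigma^{-2}\ln k$ replacements, and $\mathcal O(k^4\log2k)$ duels in total.

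\emph{The inference.} At termination, all points of $P=\{0\}\cup\{b_i^\pm\}$ are at least as good as $a$. The vectors $a-b$ with $b\in P$ generate the same cone as $h$ and the vectors $\sigma h\pm u_i$. This cone contains every $v\in V$ with $\langle h,v\rangle\ge\sigma\sqrt k\,\|v\|=\|v\|/(8k)$. For $y\in E_h$,
\[
\langle h,y-a\rangle\ge\frac{3\|y\|}{16k}\ge\frac{\|y-a\|}{8k}.
\]
Hence $y=a+t(a-\bar b)$ for some $t>0$ and $\bar b\in\conv P$. So $a$ lies strictly between $y$ and $\bar b$, and $\bar b\succsim a$. If $y\succ\bar b$, then~\eqref{eq:convex} gives $a\succ\bar b$, a contradiction. Thus $\bar b\succsim y$, and~\eqref{eq:convex} gives $a\succsim y$. Since $0\succsim a$, we may return $E=E_h$.
\end{proof}

\subsection{Existence of the compromise lottery}\label{app:lottery}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
Each $D(A)$ is a convex subset of $\conv X$, and $D(A)$ increases with $A$.

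We need the weighted form of the fractional Helly theorem. Give finitely many bounded convex sets nonnegative weights with total $W$. Let $b$ be the sum, over ordered $(d+1)$-tuples with empty intersection, of the product of their weights. Repetitions within a tuple are allowed. Then some point lies in sets of total weight at least
\begin{equation}\label{eq:helly}
W-b^{1/(d+1)} .
\end{equation}
To see this, take $\lfloor Mw\rfloor$ copies of each set of weight $w$, and replace the copies of empty sets by distinct distant singletons. As $M\to\infty$, the fraction of subfamilies of size $d+1$ with empty intersection tends to $b/W^{d+1}$. There are finitely many membership patterns, so the unweighted theorem gives~\eqref{eq:helly} in the limit.

The points of $\conv X$ have finitely many membership patterns in the sets $D(A)$. By the minimax theorem for finite games, it suffices to find, for each probability vector $(\lambda_A)_{A\subset X}$, a point $x\in\conv X$ with
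\begin{equation}\label{eq:dual}
\sum_A\lambda_A\I\big(x\in D(A)\big)\ge\sum_A\lambda_A\pi(A)-\gamma .
\end{equation}

If $\pi(A_0\cap\dots\cap A_d)\ge(d+1)\delta=\gamma^{d+1}$, then a centerpoint of $\pi$ restricted to this intersection lies in every $D(A_i)$. Call a tuple $(A_0,\dots,A_d)$ \emph{bad} if $\bigcap_iD(A_i)=\emptyset$. Every bad tuple thus satisfies $\pi(\bigcap_iA_i)<\gamma^{d+1}$.

For $y\in X$, consider the sets $D(A)$ with $A\ni y$, weighted by $\lambda_A$. Let $W_y$ and $b_y$ be the quantities in~\eqref{eq:helly} for this family. Then
\[
\sum_y\pi(y)W_y=\sum_A\lambda_A\pi(A),\qquad
\sum_y\pi(y)b_y=\sum_{\text{bad}}\lambda_{A_0}\cdots\lambda_{A_d}\,\pi\Big(\bigcap_iA_i\Big)\le\gamma^{d+1}.
\]
By Jensen's inequality, $\sum_y\pi(y)b_y^{1/(d+1)}\le\gamma$. So for some $y$, the value $W_y-b_y^{1/(d+1)}$ is at least the right side of~\eqref{eq:dual}. If that side is positive, the point given by~\eqref{eq:helly} lies in $\conv X$ and satisfies~\eqref{eq:dual}. Otherwise any point of $\conv X$ does.
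\end{proof}

\subsection{Guarantees of the consultation module}\label{app:consult}

\begin{proof}[Proof of Theorem~\ref{thm:consult}]
Fix the preference. We use three facts. First, $z\succsim y$ implies $s(z,x_0)\ge s(y,x_0)$. Second, $s(\cdot,x_0)$ is the average of the indicators of the two upper sets of $x_0$. Third, $\E\,s(x,x_0)=1/2$ for independent $x,x_0\sim q$.

\emph{Clustering session.} Let $n=|X|$ and $k=\lfloor n(\delta/3c_d)^d\rfloor$. If $k<2$, use singletons as clusters. Otherwise, perturb the points of $X$ so that they are distinct, and apply the simplicial partition theorem. There are finitely many collections of subsets of $X$, so a small enough perturbation keeps split every collection that some hyperplane splits. The mass split by any hyperplane is then at most $2c_d(k/n)^{1/d}<\delta$. In both cases, $K\le K_0:=2(3c_d/\delta)^d$.

Each cut in Step~2 removes at least a fraction $1/(8d^2(d+1))$ of the remaining members. There are thus $\mathcal O(d^3\log(1/\gamma))$ cuts, which gives the stated session length.

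For every cluster, consider the champion $z_j$ and the marks that would result if it were chosen. Then $\E\,r(y)$ is the average of these expected marks over the copies of $y$. A removed copy satisfies $z_j\succsim y$, and a remaining copy has mark $1$. This proves the first inequality in~\eqref{eq:valid}.

For the second, let $U$ be an upper set, and let $A$ be the union of the clusters with $z_j\in U$. We claim that $D(A)\subset U$, where $D$ refers to $\bar\pi$. This is clear if $A$ is empty. Otherwise, let $x\notin U$. Since $U$ is convex, some hyperplane strictly separates $x$ from the finitely many champions in $U$. Each champion lies in the convex hull of its cluster, so every cluster in $A$ has a member strictly on the side opposite to $x$. Let $H$ be the closed halfspace that has $x$ on its boundary and is disjoint from the hyperplane. Every cluster in $A$ that meets $H$ is split. Hence $\bar\pi(A\cap H)<\delta$ and $x\notin D(A)$, as claimed.

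Lemma~\ref{lem:lottery} now gives
\[
\sum_j\bar\pi(\tilde\cS^j)\,\I(z_j\in U)=\bar\pi(A)\le q(U)+\gamma .
\]
Apply this to the two upper sets of $x_0$ and average over $x_0$. We obtain $\sum_j\bar\pi(\tilde\cS^j)\,\E\,s(z_j,x_0)\le1/2+\gamma$. The members that are never removed have total $\bar\pi$-mass at most $\gamma$. Finally, $n\le N(1+\gamma)/\gamma$ implies $\pi(y)\le(1+\gamma)n_y/n$. Therefore
\[
\E\sum_y\pi(y)r(y)\le(1+\gamma)(1/2+2\gamma)\le1/2+3\gamma .
\]

\emph{Sweep session.} Each cut removes $\pi$-mass at least $\delta/(8d^2)$, so there are at most $8d^2/\delta$ cuts. Sorting and the duels with $x_0$ take $\mathcal O(n_{\mathrm s}\log n_{\mathrm s})$ duels. This gives the stated session length. The first inequality in~\eqref{eq:valid} follows from $\hat y\succsim y$.

Fix an upper set $U$. The sampled points outside $U$ are visited first. Let $A_U$ be the set $A$ after they have all been visited. It consists of the solutions that are never removed and those with $\hat y\in U$.

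Draw one more point $x'\sim q$ and consider the sweep on all $n_{\mathrm s}+1$ points. In both sweeps, break ties by the same independent uniform labels. The two sweeps agree until $x'$ is reached. If $x'\in D(A_U)\setminus U$, the current set at that moment contains $A_U$, so $x'$ triggers a cut. At most $8d^2/\delta$ of the points trigger a cut. By exchangeability,
\[
\E\,q\big(D(A_U)\setminus U\big)\le\frac{8d^2}{\delta(n_{\mathrm s}+1)}\le\gamma .
\]
Lemma~\ref{lem:lottery} then gives $\E\,\pi(A_U)\le q(U)+2\gamma$. The sum $\sum_y\pi(y)r(y)$ is the average of $\pi(A_U)$ over the two upper sets of $x_0$, and $x_0$ is independent of the sample. Its expectation is therefore at most $1/2+2\gamma$.
\end{proof}

\subsection{Convergence of the whole loop}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the analysis, let the loop run for all $\tau_{\max}$ sessions. The lottery $q_\tau$ is determined before the preference of session $\tau$ is drawn. Averaging~\eqref{eq:valid} over $\mu$, conditionally on the past, gives
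\[
\E\,r_\tau(y)\ge p(y,q_\tau),\qquad \E\sum_y\pi_\tau(y)r_\tau(y)\le1/2+\alpha .
\]
We have $0\le\eta r_\tau(y)\le\alpha$, and $1/(1+u)\le1-u/(1+\alpha)$ for $u\in[0,\alpha]$. Hence, for each $y$,
\[
\frac{1}{w_{\tau+1}(y)}\exp\Big(\frac{\eta}{1+\alpha}\sum_{i\le\tau}p(y,q_i)\Big)
\]
is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\beta/2$ none of these $N$ processes ever exceeds $2N/\beta$. Taking logarithms gives $p(y,\bar q_\tau)\le G_\tau$ for all $y$ and $\tau$.

Session $\tau$ multiplies the total weight by $1+\eta\sum_y\pi_\tau(y)r_\tau(y)$. At $\tau=\tau_{\max}$, the expected total weight is thus at most $N\exp(\eta\tau(1/2+\alpha))$. By Markov's inequality, with probability at least $1-\beta/2$,
\[
\ln\max_yw_{\tau+1}(y)\le\ell+\eta\tau(1/2+\alpha).
\]
Since $\eta\tau_{\max}\ge2\ell/\alpha$ and $\alpha\le1/6$, this implies
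\[
G_{\tau_{\max}}\le(1+\alpha)(1/2+2\alpha)\le1/2+3\alpha=1/2+\eps .
\]
The costs follow from $\tau_{\max}=\mathcal O(B\eps^{-2}\log(N/\beta))$ and Theorem~\ref{thm:consult}.
\end{proof}

\subsection{Lower bound for arbitrary sessions}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n=d-2$ and $b=\lfloor1/(16n\eps)\rfloor$. Then $b\ge128$ and $b\ge1/(32d\eps)$.

\emph{A grid in convex position.} Let $\zeta=1/(8nb^3)$ and $\xi_j=j+\zeta j^2$ for $1\le j\le b$. Let $\kappa$ be a most frequent value of $\sum_ik_i$ over $k\in\{1,\dots,b\}^n$. Define
\[
Y=\Big\{(\xi_{k_1},\dots,\xi_{k_n}):\ \sum_ik_i=\kappa\Big\},\qquad Q=|Y| .
\]
Then $64\le b^{n-1}/n\le Q\le b^{n-1}$. Put $J=4nb$ and $L=\lfloor N/(QJ)\rfloor$. Since $QJ\le4nb^n\le\eps^{-d}/2\le\sqrt N/2$, we have $L\ge\sqrt N$.

At the point of $Y$ with index $k'$, the affine function $x\mapsto2\langle k,x\rangle-(\sum_ix_i-\kappa)/\zeta$ equals $\|k\|^2-\|k-k'\|^2+e$, where $0\le e\le1/4$. It is therefore maximized over $Y$ only at $k'=k$. After shifting and scaling, we obtain affine functions $g_y$, for $y\in Y$, with
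\[
g_y(y)=0,\qquad g_y(y')\le-L\quad\text{for }y'\in Y\setminus\{y\}.
\]
Choose $0<\rho\le1/(4n)$ so that $g_y(x)>-1/2$ whenever $\|x-y\|_\infty\le\rho$. In that case, we say that $x$ is \emph{near} $y$. A point is near at most one $y$.

Call a coordinate $x_i$ \emph{off the grid} if $|x_i-\xi_j|>\rho$ for all $j$. If $x\in\conv Y$ has no such coordinate, then it is near some $y\in Y$. Indeed, $\sum_ix_i\in[\kappa,\kappa+1/8]$, so the indices $k_i$ of the nearby grid values satisfy $|\sum_ik_i-\kappa|<1$.

\emph{The instance.} Let $R=2b^2/\rho^2$ and $\mathcal V=\{R^{-3j}:0\le j<J\}$. The population is $Y\times\{1,\dots,L\}\times\mathcal V$, and $\cW\subset\R^d$ is its convex hull. We pad the population with arbitrary points of $\cW$ to reach size $N$. Points of $\cW$ are written $(x,t,v)$.

The hidden parameters are $y^\star\in Y$ and an integer $t_y\in\{1,\dots,L\}$ for every $y\in Y$. The distribution $\mu$ is uniform over the following list of convex losses:
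\begin{itemize}
\item the $nb$ \emph{ridge losses} $(x_i-\xi_j)^2/v+\rho^2v$, for $i\le n$ and $j\le b$;
\item $n(b-2)+1$ copies of the loss $v$;
\item two copies of the loss
\[
F^\star=\max\Big\{0,\ \ g_{y^\star}(x)+|t-t_{y^\star}|,\ \ \max_{y\ne y^\star}\big[g_y(x)+\max(|t-t_y|,\tfrac12)\big]\Big\}.
\]
\end{itemize}
The list has length $\Lambda=2nb-2n+3\le2nb-1$.

\emph{Every $\eps$-winner reveals $y^\star$.} Fix an opponent $(x,t,v)\in\cW$. Consider the challenger $(y^\star,t_{y^\star},v^\star)\in\cS$, where $v^\star$ is uniform on $\mathcal V$. A loss votes $+1$ if it prefers the challenger, $-1$ if it prefers the opponent, and $0$ otherwise. Except with probability at most $1/J$, we have $v^\star/v\notin[1/R,R]$. Assume this for now, and let $\sigma=\operatorname{sign}(v^\star-v)$.

At a point with $|x_i-\xi_j|>\rho$, the ridge loss $(i,j)$ lies in $(\rho^2/v,\,2b^2/v]$. So a ridge at distance more than $\rho$ from both points votes $\sigma$. For each $i$, the challenger lies exactly on one ridge, where its loss is $\rho^2v^\star\le\rho^2$, and at distance at least $1$ from the others. The total vote of the $b$ ridges of coordinate $i$ is as follows.
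\begin{itemize}
\item If $x_i$ is off the grid, the challenger's ridge votes $+1$. The total is $1+(b-1)\sigma$.
\item If $x_i$ is within $\rho$ of another ridge, that ridge votes at least $-1$ and the challenger's ridge votes $+1$. The total is at least $(b-2)\sigma$.
\item If $x_i$ is within $\rho$ of the challenger's ridge, that ridge votes $+1$ when $v^\star<v$, so it always votes at least $-\sigma$. The total is again at least $(b-2)\sigma$.
\end{itemize}
Each copy of the loss $v$ votes $-\sigma$. The first two groups of losses thus contribute at least $-\sigma\ge-1$ in all cases, and at least $1$ if some coordinate is off the grid.

The loss $F^\star$ is nonnegative and vanishes at the challenger, so it never votes $-1$. If $x$ is near some $y\ne y^\star$, then $F^\star\ge g_y(x)+1/2>0$ at the opponent, and both copies vote $+1$.

The total vote is therefore at least $1$, unless $x$ is near $y^\star$, in which case it is at least $-1$. The exceptional value of $v^\star$ lowers these bounds by at most $(\Lambda+1)/J\le1/2$ in expectation.

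Suppose that a lottery $q$ puts mass at most $1/8$ on the points with $x$ near $y^\star$. The expected total vote against $q$ is then at least $\frac78\cdot\frac12-\frac18\cdot\frac32=\frac14$. So some challenger beats $q$ with probability at least
\[
\frac12+\frac1{8\Lambda}>\frac12+\frac1{16nb}\ge\frac12+\eps .
\]
Hence an $\eps$-winner must put mass more than $1/8$ near $y^\star$. A given lottery does this for at most seven elements of $Y$.

\emph{Finding $y^\star$ is expensive.} Draw all hidden parameters independently and uniformly. The \emph{null run} is the run of the algorithm in which $F^\star$ is replaced by
\[
F^0=\max\Big\{0,\ \max_{y\in Y}\big[g_y(x)+\max(|t-t_y|,\tfrac12)\big]\Big\}.
\]
It is independent of $y^\star$. Say that $(x,t,v)$ \emph{hits} $y$ if $|t-t_y|<1/2$ and $g_y(x)>g_{y'}(x)$ for all $y'\ne y$.

At a point that does not hit $y^\star$, we have $F^\star=F^0$. Indeed, either $|t-t_{y^\star}|\ge1/2$ and the two terms for $y^\star$ coincide, or both terms are at most $g_{y^\star}(x)+1/2\le g_y(x)+1/2$ for some $y\ne y^\star$. With the same randomness, the true run therefore equals the null run unless the null run shows a point that hits $y^\star$.

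Suppose that the algorithm uses at most $T\le Q\ln(L)/20$ duels. Fix its internal randomness and the list positions drawn in all sessions. The null run is determined by its answers, so it has at most $3^T$ possible transcripts. A transcript shows at most $2T$ points. Each point can hit only one $y$, which does not depend on the hidden parameters, and it does so for at most one value of $t_y$. For a fixed transcript, the probability of hitting at least $Q/4$ distinct elements is thus at most $2^{2T}L^{-Q/4}$. By a union bound, the null run does so with probability at most
\[
12^TL^{-Q/4}\le L^{-Q/8}\le2^{-8}.
\]
Since $y^\star$ is independent of the null run, the algorithm succeeds with probability at most $2^{-8}+1/4+7/Q<1/2$. An algorithm with success probability at least $1/2$ must therefore have
\[
T>\frac{Q\ln L}{20}\ge\frac{b^{d-3}\ln N}{40d},
\]
which gives the stated bound.
\end{proof}

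\subsection{Lower bounds for restricted interaction}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Inscribe the polygon in the unit circle, and draw $y\in\cS$ uniformly. In both constructions, $y$ is the unique favorite in every session. Then $p(y,q)=1-q(\{y\})/2$, so an $\eps$-winner puts mass more than $1/2$ on $y$. A given lottery does this for at most one vertex.

(a) Let $(r,\varphi)$ be polar coordinates centered at $y$, with $\varphi$ measured from the direction of the center of the circle. Let $\mu$ be uniform over the two losses
\[
f^\pm=re^{\pm M\varphi}.
\]
Their Hessians have eigenvalues $0$ and $(1+M^2)e^{\pm M\varphi}/r$. They are therefore convex on the half-plane $|\varphi|\le\pi/2$, which contains $\cW$, and they vanish only at $y$. Choose $M$ so large that no line passes within distance $2/M$ of three vertices.

Consider distinct points $x,x'\in\cW\setminus\{y\}$ with $r\ge r'$. The two losses give opposite strict answers unless $M|\varphi-\varphi'|\le\ln(r/r')$. In that case $r>r'$, and the distance from $y$ to the line through $x$ and $x'$ is
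\[
\frac{rr'\,|\sin(\varphi-\varphi')|}{\|x-x'\|}\le\frac{rr'\ln(r/r')}{M(r-r')}\le\frac rM\le\frac2M .
\]
So a duel between distinct points is answered by a fresh fair coin, unless their line passes within $2/M$ of $y$.

Couple the true run with a run in which all duels between distinct points are answered by fair coins. The latter is independent of $y$, and its $T$ lines pass within $2/M$ of at most $2T$ vertices. The two runs agree unless $y$ is one of these vertices. The success probability is thus at most $(2T+1)/N$, which forces $T\ge(N-2)/4$.

(b) Let the DM always use the loss
\[
f(x)=\min\Big\{1-\lambda_y:\ x=\sum_{z\in\cS}\lambda_zz,\ \ \lambda\ge0,\ \ \sum_{z\in\cS}\lambda_z=1\Big\}.
\]
It is convex and piecewise linear. It vanishes only at $y$ and equals $1$ at all other vertices. Compare the true run with the run in which every duel is a tie. The latter is independent of $y$ and shows at most $2T$ vertices, and the two runs agree unless $y$ is among them. The success probability is again at most $(2T+1)/N$.
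\end{proof}

\end{document}
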